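# How often does an invalid covariance model give a negative variance?

Claude

*Autonomous unpublished manuscript*

## Summary

1. Kriging with an invalid covariance model can return negative variances. A standard example is the triangle model in the plane. We ask how often this happens.
2. For sites drawn from any density, we prove that the proportion of negative eigenvalues of the covariance matrix converges. The limit is the largest number of disjoint pairs, per site, whose members lie exactly one range apart.
3. In a circular study area whose radius is at least the range, asymptotically one half of the successive kriging variances are negative.
4. The eigenvalue count is the same for the circular, spherical and truncated power models in every dimension where they are invalid. We also find the size of the negative eigenvalues, and hence the order of the nugget effect needed to remove most of them.

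## 1 Background

Covariance models in ecology are often selected for their fit to an empirical curve. Guillot, Schilling, Porcu & Bevilacqua (2013) showed the risk of this practice on tree abundance data from the Congo basin. The triangle model

$$C(h)=(1-h)_+ ,$$

written here with unit variance and unit range, fits these data well but is not positive-definite in the plane. It yields a map of kriging variances with white patches, marking values that are negative and go down to −5720. The example raises a quantitative question: how much of such a map should one expect to be white?

Earlier results do not answer it. Armstrong & Jabin (1981) gave examples of negative variances under invalid models. The truncated power $(1-h)_+^\nu$ is valid in $\mathbb R^d$ exactly when $\nu\ge (d+1)/2$ (Askey 1973; Golubov 1981). Golinskii, Malamud & Oridoroga (2018) proved that an invalid radial model vanishing at infinity has arbitrarily many negative eigenvalues on suitably chosen sites. For random sites and a fixed model, Koltchinskii & Giné (2000) and Bordenave (2008) describe the eigenvalues that are of the order of the sample size. These form a vanishing fraction of the spectrum and do not determine the signs of the others.

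We first relate negative variances to negative eigenvalues. We then give their limiting proportion and their size, and work out some sampling designs. The proofs are in the Appendix.

## 2 Negative kriging variances count negative eigenvalues

### 2.1 Theoretical aspects

Let $d\ge2$. We consider models

$$C(h)=(1-h)_+^{\nu}\,g(h),\qquad 0<\nu<\tfrac{d+1}2, \tag{1}$$

where $g$ is infinitely differentiable on $[0,1]$, $g(1)\ne0$ and $C'(0)<0$. Table 1 lists examples. The $d$ coordinates may include environmental variables, combined with the geographical ones in a Euclidean distance.

The sites $X_1,X_2,\dots$ are independent, with an arbitrary probability density $p$ on $\mathbb R^d$. Let $K_n=(C(|X_i-X_j|))_{i,j\le n}$, and let $N_-(K_n)$ and $N_+(K_n)$ count its negative and positive eigenvalues. When $K_n$ is invertible, the simple kriging variance at $x$ is

$$\sigma_n^2(x)=C(0)-v(x)^{\top}K_n^{-1}v(x),\qquad v(x)=(C(|x-X_i|))_{i\le n},$$

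with $\sigma_0^2=C(0)$. If $K_1,\dots,K_n$ are invertible, the numbers $\sigma_k^2(X_{k+1})$ are the pivots of Gaussian elimination on $K_n$. Sylvester's law of inertia gives

$$N_-(K_n)=\#\{0\le k<n:\ \sigma_k^2(X_{k+1})<0\}. \tag{2}$$

These are the variances met in sequential simulation. The number of negative ones does not depend on the order of the sites.

### 2.2 Pairing sites that lie one range apart

Let $E=\{(x,y):|x-y|=1\}$. A *pairing* of $p$ is a non-negative measure $\pi$ on $E$ whose two marginals add up to at most $p(x)\,dx$. The *pairing number* is

$$m(p)=\sup\{\pi(E):\ \pi\text{ is a pairing of }p\}.$$

It is the fractional matching number of the unit-distance graph weighted by $p$, and it lies in $[0,\frac12]$. We use the same definition when $p$ has mass less than one.

## 3 Negative variances under the triangle and related models

### 3.1 Their number

**Theorem 1.** *For every model (1) and every density $p$, almost surely,*

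$$\frac{N_-(K_n)}n\to m(p),\qquad \frac{N_+(K_n)}n\to 1-m(p).$$

The limit depends on the model only through its range. In particular, let $m(p)=\frac12$. The proportion for $(1-h)_+^\nu$ is then $0$ when $\nu\ge(d+1)/2$, and $\frac12$ for every smaller $\nu>0$, however close to the threshold.

Let $W_n=\int_{\{\sigma_n^2<0\}}p(x)\,dx$. For uniform sampling this is the white fraction of the map.

**Corollary.** *For the triangle model, all $K_n$ are almost surely invertible. The proportion of negative values among $\sigma_0^2(X_1),\dots,\sigma_{n-1}^2(X_n)$ and the average $(W_1+\dots+W_n)/n$ both converge almost surely to $m(p)$.*

### 3.2 Their size

Put $s=\nu+(d+1)/2$ and $\tau_n=n^{1-s/d}$.

**Theorem 2.** *Almost surely, the empirical distribution of the eigenvalues of $K_n/\tau_n$ converges weakly to a non-random probability law $\mu$. This law is symmetric about zero, and $\mu\{0\}=1-2m(p)$.*

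Suppose that a nugget $t_n\ge0$ is added to the diagonal of $K_n$. By Theorems 1 and 2, the proportion of negative eigenvalues still tends to $m(p)$ if $t_n/\tau_n\to0$, and it tends to zero if $t_n/\tau_n\to\infty$. For the triangle model with $d\ge4$ we have $\tau_n\to\infty$, so no fixed nugget changes the limit.

Informally, at the resolution of the sample, the corner of the planar triangle model at $h=1$ produces eigenvalues of order $n^{-1/4}$, in pairs of opposite sign. The corner at $h=0$ produces positive eigenvalues of the smaller order $n^{-1/2}$, and matters only for sites left unpaired.

The formula for $\mu\{0\}$ has a counterpart for matrices with independent entries, where the atom at zero is determined by the largest zero block of the variance profile (Krüger & Renfrew 2021). Here the entries are strongly dependent, and $K_n$ itself need not have any zero entry.

| Model | $\nu$ | Dimensions covered | $\tau_n$ in the lowest one |
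|---|---|---|---|
| Triangle, $(1-h)_+$ | $1$ | $d\ge2$ | $n^{-1/4}$ |
| Circular, $\frac4\pi\int_{\min(h,1)}^1\sqrt{1-t^2}\,dt$ | $3/2$ | $d\ge3$ | $n^{-1/6}$ |
| Spherical, $(1-h)_+^2(1+h/2)$ | $2$ | $d\ge4$ | $n^{-1/8}$ |

*Table 1. Classical models of the form (1), with the scale of their negative eigenvalues.*

## 4 Worked examples

### 4.1 A circular study area

For uniform sampling in a disc of radius $\varrho$, measured in ranges,

$$m(p)=\begin{cases}0,&\varrho\le\frac12,\\[2pt] \dfrac{2\varrho-1}{2\varrho^2},&\frac12\le\varrho\le1,\\[6pt] \frac12,&\varrho\ge1.\end{cases}$$

Indeed, a point at radius $t<1-\varrho$ has no partner in the disc, and all other points can be paired when $\varrho>\frac12$. For $(1-\varrho)_+\le t<\frac12$, pair the circle of radius $t$, through the centre, with part of the mass on the longer circle of radius $1-t$. The remaining mass is rotation invariant and lies at radii of at least $\frac12$. Each of these circles has a chord of length one, and rotating the chord pairs the circle with itself.

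### 4.2 A study area much larger than the range

Pairing $x$ with $x+\omega$, for a fixed unit vector $\omega$, gives

$$m(p)\ge\tfrac12\int\min\{p(x),p(x+\omega)\}\,dx .$$

For any sampling density, $m(p)$ therefore tends to $\frac12$ as the range becomes small.

### 4.3 Two patches

Take two discs of radius $\frac15$ with centres one range apart, and use the triangle model. Draw $n$ uniform sites in the first disc, then $n$ in the second. On the first disc $C(h)=1-h$, so at most one of the first $n$ variances is negative. The pooled sample can be coupled to an independent sample from the equal mixture so that they differ in $o(n)$ sites, and the mixture has $m(p)=\frac12$. By (2), the proportion of negative variances in the second patch tends to **one** in probability.

## 5 Conclusion

For the models (1), negative eigenvalues make up a proportion of the spectrum that is fixed by the geometry of the design. For the triangle model in a large region, a successive kriging variance is negative about as often as it is positive.

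The statement on the white area is an average over sample sizes, and we do not prove that $\mathbb EW_n$ itself converges. The sites are independent and no rate is given, so the theorems are not a numerical prediction for the Congo plots. Regular lattices remain open.

## Appendix: proofs

Write $\delta=n^{-1/d}$, so that $\tau_n=\delta^{s-d}$ and $d/2<s<d+1$. We regard $C$ as a function on $\mathbb R^d$, with $\hat C(\xi)=\int C(x)e^{-i\xi\cdot x}dx$. The letters $B$ and $c$ denote positive constants that may change between occurrences. For a random $n\times n$ matrix, put $\|M\|_2^2=n^{-1}\mathbb E\sum_{i,j}|M_{ij}|^2$. If $M$ is Hermitian, $\mu_M$ is its expected eigenvalue distribution and $N_\pm(M,t)$ counts the eigenvalues of $\pm M$ above $t$.

We use four standard tools.

**(A) Perturbation.** Deleting a row and the corresponding column lowers $N_\pm(M,t)$ by $0$ or $1$. A Hermitian perturbation of rank $k$ changes it by at most $k$. Weyl's inequality gives

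$$N_\pm(M+M',t+t')\le N_\pm(M,t)+N_\pm(M',t'),$$

and $\mathbb EN_\pm(M',t')\le n\|M'\|_2^2/t'^2$ for $t'>0$. So the Lévy distance between $\mu_M$ and $\mu_{M+M'}$ is at most $\|M'\|_2^{2/3}$.

Moving one site changes $N_\pm(K_n,t)$ by at most one. By the bounded differences inequality and the Borel–Cantelli lemma, it suffices to prove both theorems in expectation. By coupling, replacing $p$ with $p'$ changes $n^{-1}\mathbb EN_\pm(K_n,t)$ by at most $\|p-p'\|_1$.

**(B) Spectral density.** There are $A\neq0$ and $\theta\in\mathbb R$ such that

$$\hat C(\xi)=A|\xi|^{-s}\cos(|\xi|-\theta)+o(|\xi|^{-s}),\qquad|\xi|\to\infty. \tag{3}$$

There is also a continuous radial $C_+$ such that $C-C_+$ is smooth off the unit sphere and $\hat C_+(\xi)\ge c(1+|\xi|)^{-d-1}$.

To see this, let $C_0$ be $C$ times a smooth radial cut-off that equals one near $0$ and is supported in $|x|<\frac12$. Choose $c_1,\dots,c_J$, with $J$ large, so that $C(h)-\sum c_je^{-jh}=O(h^J)$. Then $\sum jc_j=-C'(0)>0$. The transform of $e^{-j|x|}$ is $j(j^2+|\xi|^2)^{-(d+1)/2}$ times a positive constant depending only on $d$. Hence $\hat C_0\sim c|\xi|^{-d-1}$, and adding a suitable Schwartz function to $C_0$ gives $C_+$.

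Up to a compactly supported function of any prescribed finite smoothness, $C-C_0$ is a finite combination of the functions $(1-|x|^2)_+^{\nu+j}$, $j\ge0$, with a non-zero coefficient for $j=0$. Their transforms are multiples of $|\xi|^{-d/2-\nu-j}J_{d/2+\nu+j}(|\xi|)$ (Stein & Weiss 1971, Chapters I and IV). The asymptotics of Bessel functions and $s<d+1$ give (3).

**(C) Subharmonicity.** If the matrix $Y(z)$ is holomorphic in $z$, then $\log\det(I+Y(z)Y(z)^*)$ is subharmonic. Indeed, by the Cauchy–Binet formula the determinant is a sum of squared moduli of holomorphic functions.

**(D) Duality** (Strassen 1965, Theorem 11). Let $P$ be a probability measure on $\mathbb R^d$. Since $E$ is closed, some coupling of $P$ with itself gives $E$ the mass $\inf\{P(A_1)+P(A_2)\}$. The infimum is over Borel sets such that every $(x,y)\in E$ has $x\in A_1$ or $y\in A_2$.

In Steps 1–4, $p$ is smooth and compactly supported.

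### Step 1. Moments of oscillatory matrices

An *amplitude* is a smooth complex function $a(x,y,\xi)$ that vanishes for $\xi$ outside a compact subset of $\mathbb R^d\setminus\{0\}$. Define

$$Z(a)_{jl}=\int a(X_j,X_l,\xi)\,e^{i(\xi\cdot(X_l-X_j)-|\xi|)/\delta}\,d\xi,$$

and write $Z^{+}=Z(a)$, $Z^{-}=Z(a)^*$. We expand traces over closed walks, as in Bordenave (2008), and must then account for the oscillation.

**Lemma 1.** *For all signs $\varepsilon_1,\dots,\varepsilon_k$, the quantity $n^{-1}\mathbb E\operatorname{tr}(Z^{\varepsilon_1}\cdots Z^{\varepsilon_k})$ converges. The limit vanishes for odd $k$, has modulus at most $(Bk)^k$, and depends on $a$ only through $|a|$.*

*Proof.* Group the terms of the trace by their pattern of equal indices. A pattern is a closed walk $G$ with $k$ directed edges $e=(e^-,e^+)$ and $v$ vertices. Up to a factor tending to one, it contributes

$$I_\delta=\delta^{-d(v-1)}\iint\mathcal A(x,\xi)\exp\Big\{\frac i\delta\Big(\sum_e\xi_e\cdot z_e-\Phi(\xi)\Big)\Big\}\,dx\,d\xi,$$

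where $z_e=x_{e^+}-x_{e^-}$ and $\Phi(\xi)=\sum_e\varepsilon_e|\xi_e|$. The function $\mathcal A$ is smooth with compact support. It has a factor $p(x_w)$ for each vertex $w$. For each edge it has a factor $a(x_{e^-},x_{e^+},\xi_e)$ if $\varepsilon_e=+$, and $\bar a(x_{e^+},x_{e^-},\xi_e)$ otherwise.

*Reduction to flows.* A *flow* assigns vectors to the edges so that inflow equals outflow at each vertex. Fix a spanning tree. A flow is determined by its values on the $\beta=k-v+1$ other edges, which we use as coordinates. Its value on $e$ is a linear combination $\ell_e$ of these, with scalar coefficients. Constant assignments are flows, so the coefficients of each $\ell_e$ sum to one. Thus the forms $\ell_e$ are non-zero, and distinct forms are not proportional.

Write $\xi=\xi^0+\delta\zeta$, with $\xi^0$ a flow and $\zeta$ supported on the tree. The Jacobian cancels $\delta^{-d(v-1)}$, and $\sum_e\xi^0_e\cdot z_e=0$. Take $x_1$ and the tree increments $z_e$ as space variables. The integral over them decays faster than any power of $|\zeta|$, uniformly in $\delta$, while $\xi^0$ stays in a compact set. For almost every $\xi^0$,

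$$\frac{\Phi(\xi^0+\delta\zeta)-\Phi(\xi^0)}{\delta}\to\sum_e\varepsilon_e\,\omega_e\cdot\zeta_e,\qquad\omega_e=\frac{\xi_e^0}{|\xi_e^0|}.$$

Dominated convergence and Fourier inversion give

$$I_\delta=\int e^{-i\Phi(\xi^0)/\delta}F(\xi^0)\,d\xi^0+o(1),\qquad F(\xi^0)=(2\pi)^{d(v-1)}\int\mathcal A(x,\xi^0)\,dx_1, \tag{4}$$

where the positions in $F$ are fixed by $z_e=\varepsilon_e\omega_e$ on the tree. We have $\int|F|\le B^k$, and there are at most $k^k$ patterns.

*Unbalanced patterns vanish.* Put $e$ and $e'$ in the same *class* when $\ell_e=\ell_{e'}$. Call $G$ *balanced* if the signs sum to zero in each class. This forces $k$ to be even, and it makes $\Phi$ vanish on flows.

If some class is unbalanced, $\Phi$ is not differentiable at a flow that vanishes on that class and on no other. So $\Phi$ is not constant. It is analytic off finitely many subspaces of codimension $d\ge2$, and their complement is connected. Its gradient is therefore non-zero almost everywhere, and the image of $F\,d\xi^0$ under $\Phi$ is absolutely continuous. The Riemann–Lebesgue lemma gives $I_\delta\to0$.

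*Phases cancel in balanced patterns.* If $G$ is balanced, $\sum_e\varepsilon_e\omega_e\cdot\xi'_e=0$ for every flow $\xi'$. Applying this to the cycle closed by a non-tree edge shows that $z_e=\varepsilon_e\omega_e$ holds on all edges.

Deleting two edges $e,e'$ splits the walk into two arcs. These edges are in the same class exactly when the arcs share no vertex. Indeed, if the arcs are disjoint, $e$ and $e'$ are the only edges between their vertex sets and point in opposite directions, so every flow agrees on them. If the arcs meet, a closed subwalk contains $e$ but not $e'$, and it carries a flow that distinguishes them.

It follows that distinct classes do not interlace. Suppose $e,f,e',f'$ occur in this cyclic order, with $\ell_e=\ell_{e'}$ and $\ell_f=\ell_{f'}$. Then the four intervening arcs are pairwise disjoint, so $\ell_e=\ell_f$.

Between consecutive edges of one class, the walk therefore consists of whole classes and has total displacement zero. The edges of a class thus form a closed walk with steps $\pm\omega$ on a line. This walk crosses each segment $[y,y+\omega]$ equally often in both directions. A forward and a backward crossing together contribute $|a(y,y+\omega,\xi^0_e)|^2$. Hence $F$ depends only on $|a|$. ∎

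By Carleman's criterion, the expected eigenvalue distribution of $Z(a)+Z(a)^*$ converges, with all moments, to a symmetric law $\mu_a$. Likewise, the expected symmetrised distribution of the singular values of $Z(a)$ converges to a law $\tilde\mu_a$. Both laws depend only on $|a|$.

### Step 2. Comparing amplitudes

For $\eta>0$ put $\Lambda_\eta(\mu)=\int\log(1+\lambda^2/\eta^2)\,\mu(d\lambda)$. If $\Lambda_1(\mu)<\infty$, dominated convergence gives

$$\frac{\Lambda_\eta(\mu)}{\log\eta^{-2}}\to1-\mu\{0\}\qquad(\eta\to0). \tag{5}$$

The next lemma continues a phase into the unit disc, a device that Herman (1983) used for Lyapunov exponents.

**Lemma 2.** *If $b=wa$, with $w$ smooth and $|w|\le\frac12$, then $\Lambda_\eta(\mu_a)\ge\Lambda_\eta(\tilde\mu_b)$.*

*Proof.* Let $L(Y)=n^{-1}\mathbb E\log\det(I+YY^*/\eta^2)$. By (C), $L(Y(0))$ is at most the mean of $L(Y(z))$ over $|z|=1$.

First take $Y(z)=Z(a)+z^2Z(a)^*$. On the circle this equals $z\,(Z(\bar za)+Z(\bar za)^*)$, so $L(Y(z))\to\Lambda_\eta(\mu_a)$ by Lemma 1. Hence $\Lambda_\eta(\tilde\mu_a)\le\Lambda_\eta(\mu_a)$.

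Next take $Y(z)=Z(a_z)$, with $a_z=a\,(w+z)/(1+\bar wz)$. Then $a_0=b$, and $|a_z|=|a|$ on the circle. Hence $\Lambda_\eta(\tilde\mu_b)\le\Lambda_\eta(\tilde\mu_a)$.

In both cases the limit passes under the mean over $z$. Indeed, $0\le L(Y)\le\|Y\|_2^2/\eta^2$, and the bounds in the proof of Lemma 1 involve finitely many derivatives of the amplitude, so they are uniform in $z$. ∎

### Step 3. An amplitude with almost no atom

Let $d\omega$ be the uniform probability on the unit sphere. Call $p$ *smoothly paired* if $p(x)=\int f(x,x+\omega)\,d\omega$ for a smooth, symmetric, compactly supported $f\ge0$ on $E$.

**Lemma 3.** *If $p$ is smoothly paired, there are compactly supported amplitudes $b$ with $\tilde\mu_b\{0\}$ arbitrarily small.*

*Proof.* Take $b=T^{-d/2}\psi(|\xi|/T)\,u(x,y)$. Here $\psi\ge0$ is smooth and supported in $[1,2]$, with $(2\pi)^d\int\psi(|\xi|)^2d\xi=1$. The function $u\ge0$ is smooth, symmetric and compactly supported.

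The $k$-th moment of $\tilde\mu_b$, for even $k$, comes from alternating signs. By (4), the term of a balanced pattern is proportional to $T^{d(\beta-k/2)}$. The $\beta$ non-tree edges lie in distinct classes, and each class has at least two edges, so $\beta\le k/2$.

If $\beta=k/2$, each class consists of one non-tree edge and one tree edge, and it supports a flow by itself. These two edges are then reverses of each other. So the walk traverses a tree once in each direction. Conversely, all such walks are balanced, since an even number of steps separates the two traversals of an edge. Their number is the Catalan number of index $k/2$.

As $T\to\infty$ only these terms remain. Each is the integral of $p(x_1)\,dx_1$ against one factor $u(x,x+\omega)^2p(x+\omega)\,d\omega$ per tree edge, directed away from the root.

On the open subset $\{f>0\}$ of $E$, both $p(x)$ and $p(y)$ are positive. Using cut-offs, we may let $u^2$ increase on $E$ to $f(x,y)/(p(x)p(y))$, read as zero where $f=0$. Each edge factor then increases to the Markov kernel $f(x,x+\omega)\,d\omega/p(x)$, so each tree term tends to one. Along a diagonal sequence, $\tilde\mu_b$ converges to the semicircle law. That law has no atom, and the portmanteau theorem completes the proof. ∎

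### Step 4. The covariance matrix

**Lemma 4.** *Let $M=K_n/\tau_n$. Then $\mu_M$ converges to a symmetric law $\mu$. If $p$ is smoothly paired, $\mu\{0\}=0$.*

*Proof.* Fix a smooth radial $\chi$ with values in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Define $C_r$ by $\hat C_r(\xi)=\hat C(\xi)\chi(\delta\xi/r)$, and let $M_r=(C_r(X_i-X_j))/\tau_n$. We use the inequality

$$\big\|(H(X_i-X_j))_{i,j}\big\|_2^2\le |H(0)|^2+n\|p\|_\infty\int|H|^2. \tag{6}$$

*High frequencies.* Since $|C(x)-C(0)|\le B|x|$, we have $C(0)-C_r(0)=O(\delta/r)=o(\tau_n)$. By (3), (6) and Plancherel's theorem,

$$\limsup_n\|M-M_r\|_2^2\le Br^{d-2s}. \tag{7}$$

*Low frequencies.* Write

$$C_r(x-y)=(2\pi)^{-d}\int\hat C_r(\xi)\,e^{i\xi\cdot x}\,\overline{e^{i\xi\cdot y}}\,d\xi .$$

On the supports of $p$ and $\hat C_r$ we have $|\xi\cdot x|\le Br/\delta$. Replace each exponential by its Taylor polynomial of degree $J-1$, where $J=\lceil e^2Br/\delta\rceil$. The error is at most $e^{-J}$, and the resulting Hermitian matrix has rank at most $J^d$. So, for large $n$,

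$$M_r=(\text{a Hermitian matrix of rank}\le Br^dn)+(\text{a matrix of operator norm }o(1)). \tag{8}$$

*Middle frequencies.* For $r\le1\le R$, set

$$a_\infty=\tfrac12(2\pi)^{-d}Ae^{i\theta}|\xi|^{-s},\qquad a_{r,R}=a_\infty\,\big(\chi(\xi/R)-\chi(\xi/r)\big).$$

By (3), the matrix $M_R-M_r-Z(a_{r,R})-Z(a_{r,R})^*$ has entries $\int\gamma_n(\xi)e^{i\xi\cdot(X_j-X_i)/\delta}d\xi$, where $\gamma_n\to0$ uniformly and has fixed compact support. By (6), it tends to zero in $\|\cdot\|_2$. Hence $\mu_{M_R-M_r}$ converges to $\mu_{r,R}:=\mu_{a_{r,R}}$.

By (A), (7) and (8), the Lévy distance between $\mu_M$ and $\mu_{r,R}$ has upper limit at most $B(r^d+R^{2(d-2s)/3})$. The Lévy metric is complete. Thus $\mu_{r,R}$ converges to a symmetric law $\mu$ as $r\to0$ and $R\to\infty$, and $\mu_M\to\mu$.

*Tails.* For $t\ge1$ let $r'=\max(r,t^{-1/s})$, and split $M_R-M_r$ into $M_R-M_{r'}$ and $M_{r'}-M_r$. By (7), the first part has squared norm at most $Bt^{2-d/s}$ in the limit. The second is zero if $r'=r$. Otherwise, by (8), it is within $o(1)$ of a matrix of rank at most $Bt^{-d/s}n$. Therefore

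$$\mu_{r,R}\{|\lambda|>t\}\le Bt^{-d/s},$$

uniformly in $r$ and $R$. It follows that $\Lambda_\eta(\mu_{r,R})\to\Lambda_\eta(\mu)<\infty$.

*The atom.* Take $b$ from Lemma 3. Multiplying it by a small positive constant leaves $\tilde\mu_b\{0\}$ unchanged and ensures $|b|\le|a_\infty|/2$. For small $r$ and large $R$ we have $b=(b/a_\infty)\,a_{r,R}$. Lemma 2 then gives $\Lambda_\eta(\mu)\ge\Lambda_\eta(\tilde\mu_b)$ for every $\eta$. By (5), $\mu\{0\}\le\tilde\mu_b\{0\}$, which can be made arbitrarily small. ∎

### Step 5. Proof of Theorems 1 and 2

Now let $p$ be arbitrary. By Lemma 4, (A) and approximation in $L^1$, the expected eigenvalue distribution of $K_n/\tau_n$ converges to a symmetric law $\mu^p$. Put $\lambda(p)=\mu^p(0,\infty)=\mu^p(-\infty,0)$. Then

$$|\lambda(p)-\lambda(p')|\le\|p-p'\|_1,\qquad \lambda(p)\ge\kappa\,\lambda(p')\ \text{ whenever } p\ge\kappa p'. \tag{9}$$

The first inequality follows from (A). For the second, let $0<\kappa'<\kappa$. With probability tending to one, the sample contains $n'=\lfloor\kappa'n\rfloor$ independent sites drawn from $p'$. The ratio $\tau_{n'}/\tau_n$ has a positive limit. Apply interlacing at the threshold $t\tau_n$, then let $t\to0$ and $\kappa'\to\kappa$.

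*Lower bound for negative eigenvalues.* Let $\pi$ be a compactly supported pairing of mass $\kappa/2>0$. Add to it its image under $(x,y)\mapsto(y,x)$ and divide by $\kappa$. This gives a symmetric probability measure on $E$ whose marginal density $q$ satisfies $p\ge\kappa q$.

Average this measure over rigid motions, using a smooth density concentrated near the identity. Rigid motions act transitively on $E$ and preserve $dx\,d\omega$, so the average has a smooth symmetric density on $E$. Its marginal is smoothly paired, and is as close to $q$ in $L^1$ as we wish. Lemma 4 and (9) give $\lambda(q)=\frac12$, and then $\lambda(p)\ge\kappa/2$. Taking the supremum over $\pi$,

$$\liminf_n n^{-1}\mathbb EN_-(K_n)\ge\lambda(p)\ge m(p). \tag{10}$$

*Lower bound for positive eigenvalues.* Let $P(dx)=p(x)\,dx$ and fix $\epsilon>0$. Half the restriction to $E$ of a coupling of $P$ with itself is a pairing. So (D) provides sets $A_1,A_2$ with $P(A_1)+P(A_2)\le2m(p)+\epsilon$. Put

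$$V=A_1\cap A_2,\qquad S=A_1\,\triangle\,A_2,\qquad U=(A_1\cup A_2)^c .$$

Since $E$ is symmetric, every point at distance one from a point of $U$ lies in $V$. Each pair in $E$ thus has an end in $V$ or both ends in $S$. This gives $m(p)\le P(V)+m(p1_S)$, whence

$$P(U)+m(p1_S)\ge P(U)-P(V)+m(p)\ge1-m(p)-\epsilon .$$

At the cost of another $\epsilon$, replace $U$ and $S$ by compact subsets on which $p$ is bounded.

Consider the principal submatrix of $K_n$ on the sites in $U\cup S$. No point of $U$ is at distance one from a point of $U\cup S$, and $U$ and $S$ are disjoint. By (B), this submatrix equals

$$\begin{pmatrix}(C_+(X_i-X_j))_{X_i,X_j\in U}&0\\0&(C(X_i-X_j))_{X_i,X_j\in S}\end{pmatrix}+(H(X_i,X_j)),$$

where $H$ is symmetric and smooth near $(U\cup S)^2$. Extend $H$ to a smooth symmetric periodic function and truncate its Fourier series at degree $n^{1/(2d)}$. This writes the last matrix as one of rank $O(\sqrt n)$ plus one of operator norm $O(n^{-3})$.

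For the first block we use the usual separation argument (Wendland 2005, Chapter 12). With probability tending to one, the sites in $U$ are more than $\gamma=n^{-2}$ apart. Let $\phi$ be smooth, radial and supported in the unit ball, with $\phi(0)=1$. The transform of $\phi(\cdot/\gamma)$ is bounded in modulus by $B\gamma^{-1}(1+|\xi|)^{-d-1}$. So $C_+-c\gamma\,\phi(\cdot/\gamma)$ is positive-definite for a small constant $c$. The matrix of $\phi(\cdot/\gamma)$ on these sites is the identity, so all eigenvalues of the first block are at least $cn^{-2}$.

If $P(S)>0$, the second block contains a sample from $p1_S/P(S)$. Apply $\lambda\ge m$ to this density, with the thinning used in (9). For some $t>0$ and all large $n$, the block has on average at least $(m(p1_S)-\epsilon)n$ eigenvalues above $t\tau_n$. Note that $\tau_n\ge n^{-1/d}$.

By (A), all but $O(\sqrt n)$ of these positive eigenvalues survive the addition of the matrix of $H$. Interlacing and $\epsilon\to0$ give

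$$\liminf_n n^{-1}\mathbb EN_+(K_n)\ge1-m(p). \tag{11}$$

Since $N_-+N_+\le n$, both lower limits in (10) and (11) are limits, and all three inequalities are equalities. In particular $\lambda(p)=m(p)$, so $\mu^p\{0\}=1-2m(p)$. By (A), both theorems follow. ∎

### Step 6. Proof of the Corollary

We have $K_1=(1)$. Suppose that $K_n$ is invertible and the sites are distinct. Put $Q=K_n^{-1}$ and $h_i=|x-X_i|$. Then

$$\sigma_n^2(x)=1-\sum_{i,j\in I}Q_{ij}(1-h_i)(1-h_j),\qquad I=\{i:h_i<1\}.$$

For fixed $I$, the right side is analytic on the connected set $\mathbb R^d\setminus\{X_1,\dots,X_n\}$. If it vanishes on a set of positive measure, it vanishes identically.

The $h_i^2$ are distinct irreducible real polynomials, so the products of distinct $h_i$ are linearly independent over the rational functions. The coefficients of $h_ih_j$ would then give $Q_{ij}=0$ for $i\ne j$ in $I$. Those of $h_i$ would give $Q_{ii}=0$, leaving $1=0$. Hence $\sigma_n^2\ne0$ almost everywhere, and $\det K_{n+1}=\sigma_n^2(X_{n+1})\det K_n\neq0$ almost surely.

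The first limit now follows from (2) and Theorem 1. The variables $1\{\sigma_k^2(X_{k+1})<0\}-W_k$ are bounded martingale differences. Their averages tend to zero almost surely, which gives the second limit. ∎
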